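\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{example}[theorem]{Example}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Maximum flow with additive gains and losses: planar inapproximability and an ETH-tight algorithm for minor-free networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an additive flow network, an edge that is used adds a fixed amount to its flow or takes a fixed amount away. Mirzaei and Kfoury proved that maximum in-flow and maximum out-flow are strongly NP-hard in planar networks of this kind. We show that both problems are NP-hard to approximate within any factor, even in planar acyclic networks of maximum degree three with unit capacities and gains in $\{0,1\}$. We also give an exact algorithm for networks that exclude a fixed minor. For $n$ vertices and integer data of absolute value at most $U$, it takes time $2^{O(\sqrt{n\log(nU)})}$ and polynomial space. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor throughout the range $n^3\le U\le 2^n$. This lower bound holds for planar grid networks with one source and one sink, and for approximation within any factor. With data in binary, inapproximability persists in $2$-outerplanar networks, which refutes a conjecture of Mirzaei and Kfoury unless $\mathrm P=\mathrm{NP}$.
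\end{abstract}

\section{Introduction}

An edge of a classical flow network delivers exactly what it receives. Many applications need edges that alter the flow. In \emph{generalized} networks each edge multiplies its flow by a constant. Maximum flow is then still a linear program, and it even has a strongly polynomial algorithm~\cite{Vegh}.

Brandenburg and Cai~\cite{BC} introduced \emph{additive} networks, which model fixed fees, headers and subsidies. If $x>0$ units enter an edge $e$ with gain $g(e)$, then $\max\{0,x+g(e)\}$ units leave it, while an unused edge delivers nothing. One may maximize the flow that reaches the sinks (the \emph{in-flow}) or the flow that leaves the sources (the \emph{out-flow}). For unrestricted graphs, Brandenburg and Cai showed that maximum flow is strongly NP-hard, even with unit gains, and that it is hard to approximate.

Mirzaei and Kfoury~\cite[Theorems 21 and 23]{MK} proved that both maximum flow problems remain strongly NP-hard in planar networks. Their reduction uses many sources and sinks and gives no constant approximation gap. They asked whether approximation algorithms exist, and they conjectured that $k$-outerplanar networks admit a linear-time algorithm for fixed $k$; see also~\cite[Section 6]{Kfoury}. Their paper treats shortest paths as well, which we do not consider here.

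We strengthen their maximum flow theorems as follows. All data are integers, $n$ is the number of vertices, and $U$ bounds the capacities and the absolute values of the gains. Each result holds for both objectives.
\begin{enumerate}
\item Deciding whether the optimum is positive is NP-complete for planar acyclic networks with maximum degree three, one source, unit capacities and gains in $\{0,1\}$ (Theorem~\ref{thm:unit}). So no polynomial-time algorithm has any finite approximation ratio unless $\mathrm P=\mathrm{NP}$.
\item With data in binary, the same decision problem is NP-complete for $2$-outerplanar networks with one source and one sink (Theorem~\ref{thm:outer}).
\item Under the Exponential Time Hypothesis (ETH), it needs time $2^{\Omega(\sqrt{n\log U})}$ in planar networks with one source and one sink. This holds for every bound $U=U(n)$ between $n^3$ and $2^n$ that meets a mild regularity condition (Theorem~\ref{thm:eth}).
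\item The optimum can be computed in time $2^{O(\sqrt{n\log(nU)})}$ and polynomial space in every class of networks that excludes a fixed minor, with no restriction on degrees, terminals or the signs of the gains (Theorem~\ref{thm:alg}).
\end{enumerate}
In particular, for polynomially bounded data, which is the setting of strong NP-hardness, the planar problem has complexity $2^{\Theta(\sqrt{n\log n})}$ under ETH. For comparison, the two standard methods are to enumerate the sets of used edges, in time $2^{O(n)}$, and to run a dynamic program over separators~\cite{LT}, in time $2^{O(\sqrt n\,\log(nU))}$. On numbers of $\sqrt n$ bits both have an exponent of order $n$, whereas the right exponent is $n^{3/4}$.

Related hardness results are known for other flows with on/off decisions. Maximum flow with minimum quantities has no finite approximation ratio in general graphs~\cite{TW}. All-or-nothing flow is hard in planar graphs when parameterized by width~\cite{Jansen,BS}, and concave-cost flow is hard in grids~\cite{Ahmed}. On the algorithmic side, Stearns and Hunt~\cite{SH} solved \textsc{Partition} in time exponential in roughly the square root of the input length, and our bound has the same character. The idea of guessing a separator that is defined from the unknown optimum appears, for example, in the work of Marx and Pilipczuk~\cite{MP}. The new step here is Lemma~\ref{lem:split}. It finds a balanced separator that may have many vertices, but across which an optimal flow can be described with few bits.

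\paragraph{Organization of the Report.}
Section~\ref{sec:def} fixes the model and shows how to discretize it. Section~\ref{sec:unit} proves inapproximability with unit data. Section~\ref{sec:grid} proves the lower bounds for grids, and Section~\ref{sec:alg} gives the matching algorithm. Section~\ref{sec:end} lists what remains open.

\section{Definitions and preliminaries}\label{sec:def}

An \emph{additive flow network} $N=(V,E,S,T,u,g)$ consists of a directed graph with $n$ vertices and $m$ edges, disjoint sets $S$ of sources and $T$ of sinks, capacities $u:E\to\{1,\dots,U\}$ and gains $g:E\to\{-U,\dots,U\}$. The capacities and gains are the \emph{data}. There are no loops or repeated edges, no edge enters a source, and no edge leaves a sink. Sources and sinks are \emph{terminals}. Planarity, minors, treewidth and connectivity refer to the underlying undirected graph. Logarithms are binary.

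\begin{definition}[Feasible flow]
Let $f:E\to\mathbb R$ satisfy $0\le f\le u$. An edge $e$ is \emph{used} if $f(e)>0$. It \emph{delivers} $\max\{0,f(e)+g(e)\}$ if it is used, and $0$ otherwise. The flow $f$ is \emph{feasible} if, at every non-terminal vertex, the total delivered by the incoming edges equals the sum of $f$ over the outgoing edges.
\end{definition}

\begin{definition}[In-flow and out-flow]
The \emph{in-flow} of $f$ is the total delivered to the sinks. The \emph{out-flow} is the sum of $f$ over the edges that leave sources. For either objective, $\OPT$ denotes its supremum over all feasible flows.
\end{definition}

The zero flow is always feasible. An approximation algorithm with any finite ratio, even one that depends on the input, must return a positive value exactly when $\OPT>0$. In an acyclic network, every nonzero feasible flow uses an edge that leaves a source: consider a used edge whose tail comes first in a topological order.

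\begin{example}
Take the edges $(s,v)$, $(v,t)$, $(v,w)$, $(w,t)$, $(w,z)$ and $(z,t)$, all of capacity $1$. Let $(v,w)$ have gain $1$, let $(w,z)$ have gain $-1$, and let the other gains be $0$. If $(v,w)$ carries $\varepsilon>0$, the best in-flow is $2-\varepsilon$. If it is unused, the best in-flow is $1$. Thus $\OPT=2$, the supremum is not attained, and integral flows do not approach it.
\end{example}

A fine enough discretization does determine the optimum. We use the standard fact that a matrix with entries in $\{0,\pm1\}$, and with at most one $+1$ and one $-1$ in each column, is totally unimodular. Equations with such a matrix and integer right-hand sides, together with integer bounds on the variables, define a polytope with integral vertices~\cite{Schrijver}.

\begin{lemma}\label{lem:discrete}
Let $D=2m^2U+1$, and let $\hat f$ be a best feasible flow among those whose values are multiples of $1/D$. Then $\OPT$ is an integer, and it equals the value of $\hat f$ rounded up. If the supremum is attained, then $\hat f$ attains it. In any case, given $\hat f$ and a rational $\varepsilon>0$, a feasible flow of value at least $\OPT-\varepsilon$ can be found in polynomial time.
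\end{lemma}

\begin{proof}
Put $g^-(e)=\max\{0,-g(e)\}$. In a flow $f$, call $e$ \emph{silent} if $0\le f(e)\le\min\{u(e),g^-(e)\}$ and \emph{passing} if $g^-(e)<f(e)\le u(e)$. A silent edge delivers $0$, and a passing edge delivers $f(e)+g(e)$. The \emph{pattern} of $f$ is its set of passing edges.

Let $\sigma$ be the pattern of a feasible flow $f$. Let $P_\sigma$ be the polytope defined by the conservation equations and the bounds for this pattern, with strict inequalities made weak. Its vertices are integral. The objective for this pattern is an affine function with integer coefficients, and it lies between $0$ and $2mU$ on $P_\sigma$. For $x\in P_\sigma$ and $0<\theta\le1$, the point $(1-\theta)x+\theta f$ is a feasible flow with pattern $\sigma$. Hence the supremum over flows with pattern $\sigma$ is the maximum over $P_\sigma$, an integer. So $\OPT$ is an integer.

If $\OPT$ is attained, let $f$ attain it, let $\sigma$ be its pattern, and let $P$ be the optimal face of $P_\sigma$. Otherwise choose a feasible $f$ whose pattern $\sigma$ has supremum $\OPT$, and put $P=P_\sigma$. Let $x_0$ be an optimal vertex of $P$. For each edge $e$, let $x_e$ be a vertex of $P$ with $x_e(e)\ge f(e)$. The point
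\[
\frac1D\Bigl((D-m)\,x_0+\sum_{e\in E}x_e\Bigr)
\]
lies in $P$ and satisfies all the strict inequalities, so it is a feasible flow. Its coordinates are multiples of $1/D$. Its value is at least $\OPT-2m^2U/D>\OPT-1$, and it is exactly $\OPT$ in the first case. This proves the claims about the value of $\hat f$.

It follows that the pattern of $\hat f$ has supremum $\OPT$. For the last claim, find an optimal point $x$ of its polytope by linear programming, and return $(1-\theta)x+\theta\hat f$ with $\theta=\min\{1,\varepsilon\}$.
\end{proof}

\section{Maximum flow problem in planar networks with unit data}\label{sec:unit}

As in~\cite{MK}, we reduce from a planar satisfiability problem and use gains to send a unit of flow from a literal to each of its clauses. The difference is that one source drives all the variables, so any positive flow has to encode a complete satisfying assignment.

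\begin{definition}[Planar monotone formula]
A \emph{planar monotone formula} is a CNF formula in which each clause has at most three literals, all positive or all negative, given with a crossing-free drawing of the following kind. The variables are disjoint rectangles on the horizontal axis. The positive clauses are rectangles above the axis, and the negative clauses are rectangles below it. Each occurrence of a variable in a clause is a vertical segment between their rectangles.
\end{definition}

\begin{lemma}[de Berg and Khosravi~\cite{dBK}]\label{lem:monotone}
Satisfiability of planar monotone formulas is NP-complete.
\end{lemma}

\begin{procedure}[Planar monotone formula into additive flow network]\label{proc:unit}
Let $\varphi$ have variables $x_1,\dots,x_p$ from left to right, each occurring in some clause. All capacities of the network $N_\varphi$ are $1$, and all gains not mentioned are $0$.
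\begin{enumerate}
\item For each $x_i$, create vertices $v_i,v_i'$ and two directed paths from $v_i$ to $v_i'$. The \emph{upper} path has one inner vertex for each positive occurrence of $x_i$, and the \emph{lower} path has one for each negative occurrence, in the order of the drawing. These inner vertices are \emph{taps}. Every edge that enters a tap has gain $1$.
\item Add the source $s$, a sink $t$, and the edges $(s,v_1)$, $(v_p',t)$ and $(v_i',v_{i+1})$ for $i<p$. The edges created so far form the \emph{spine}.
\item For each clause with $r$ literals, create vertices $z_1,\dots,z_r$ and $w_1,\dots,w_{r-1}$. Add an edge to $z_j$ from the tap of the $j$th occurrence in the clause, counted from the left. For $j<r$, add the edges $(z_j,w_j)$ and $(z_{j+1},w_j)$, and an edge from $w_j$ to a new sink.
\end{enumerate}
Each gadget can be drawn inside its rectangle, and the edges of Step 2 run along the axis. So $N_\varphi$ is planar. It is acyclic and has maximum degree three.
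\end{procedure}

\begin{lemma}\label{lem:unit}
The formula $\varphi$ is satisfiable if and only if $N_\varphi$ has a nonzero feasible flow. In that case some feasible flow has in-flow and out-flow at least $1$.
\end{lemma}

\begin{proof}
($\Rightarrow$) Send one unit along the spine, taking the upper path of each false variable and the lower path of each true variable. Each tap on the way receives two units and gives one to its clause. These taps belong to false literals, so in each clause some $z_j$ receives nothing. Route the flow at $z_i$ to $w_i$ for $i<j$, and to $w_{i-1}$ for $i>j$. This flow is feasible, and one unit reaches $t$.

($\Leftarrow$) Let $f$ be feasible and nonzero, so that $f(s,v_1)>0$. For a tap $v$, let $\Delta(v)$ be the value of $f$ on the spine edge leaving $v$ minus its value on the edge entering $v$. If the entering edge is unused, then $\Delta(v)=0$. Otherwise the edge from $v$ to its clause carries $1-\Delta(v)$, and its capacity gives $\Delta(v)\ge0$. So the total flow on the spine never decreases from left to right, and
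\[
\sum_{v}\Delta(v)=f(v_p',t)-f(s,v_1)<1 .
\]
In particular, for each variable, all edges of at least one of its two paths are used. Choose such a path. Make the variable false if it is the upper path, and true otherwise.

Suppose that a clause with $r$ literals is violated. Then its $r$ taps lie on chosen paths, so the clause receives at least $r-\sum_v\Delta(v)>r-1$ units. But only $r-1$ units can leave it, a contradiction.
\end{proof}

\begin{theorem}\label{thm:unit}
For both in-flow and out-flow, deciding whether $\OPT>0$ is NP-complete for planar acyclic networks with maximum degree three, one source, all capacities $1$ and all gains in $\{0,1\}$. Unless $\mathrm P=\mathrm{NP}$, neither objective can be approximated within any factor in polynomial time on these networks.
\end{theorem}

\begin{proof}
Procedure~\ref{proc:unit} takes polynomial time, so hardness follows from Lemmas~\ref{lem:monotone} and~\ref{lem:unit}. The flow $\hat f$ of Lemma~\ref{lem:discrete} is a certificate of polynomial size.
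\end{proof}

When losses and larger data are allowed, exceeding the capacities does not make the in-flow approximable either.

\begin{corollary}
Given a planar acyclic network with one source and one sink, and an integer $\alpha\ge1$ in binary, it is NP-hard to distinguish the following two cases: some feasible flow has in-flow at least $1$; or no flow has positive in-flow even after all capacities are multiplied by $\alpha$. In the reduction, $\alpha$ can be chosen freely and the graph does not depend on it.
\end{corollary}

\begin{proof}
Put $\Gamma=3\alpha$. Keep the spine of $N_\varphi$, but let the edges that enter taps have gain $\Gamma$. Replace the gadget of a clause with $r$ literals by a single vertex. It has an edge of capacity $\Gamma$ from each of its taps, and an edge of capacity $3\Gamma$ and gain $-(r-1)\Gamma$ to a new non-terminal vertex with no outgoing edge. So the clause can absorb $(r-1)\Gamma$ units and no more, however much the capacities are enlarged.

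A satisfying assignment gives in-flow $1$ as before. Conversely, a flow with positive in-flow in the enlarged network uses all edges of some path from $s$ to $t$. This path defines an assignment as before, and each tap on it gives more than $\Gamma-\alpha$ units to its clause. A violated clause would receive more than $r(\Gamma-\alpha)\ge(r-1)\Gamma$ units.
\end{proof}

\section{Maximum flow problem in grid networks}\label{sec:grid}

We now trade the number of vertices against the length of the numbers. Each column of a grid will carry one Boolean unknown, and each row will test many constraints at once.

\begin{definition}[Grid network]
A \emph{grid network} is an additive flow network with one source, one sink and nonnegative gains, whose graph is a subgraph of a rectangular grid with every edge directed rightwards or downwards.
\end{definition}

Grid networks are planar and acyclic. The \emph{size} of a 3CNF formula is its number of variables plus its number of clauses. We use ETH in the following form, which is a consequence of the sparsification lemma.

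\begin{lemma}[Impagliazzo, Paturi and Zane~\cite{IPZ}]\label{lem:eth}
Under ETH, there is $\eta>0$ such that satisfiability of 3CNF formulas of size $\ell$ cannot be decided in time $O(2^{\eta\ell})$.
\end{lemma}

We first pack several equations into the digits of one equation, as in the classical reduction to \textsc{Knapsack}~\cite{Karp}. We then restate the equations as conditions on prefix sums, since these are what a grid can test. For a vector $y$, let $|y|$ be the sum of its entries.

\begin{lemma}\label{lem:prefix}
Let $\varphi$ be a 3CNF formula of size $\ell$, and let $1\le\tau\le\ell$ be an integer. Put
\[
p=4\ell,\qquad q=2\ell,\qquad k=2\lceil\ell/\tau\rceil,\qquad Q=2(q+1)8^\tau .
\]
In polynomial time one can compute vectors $a_1,\dots,a_k\in\{1,\dots,Q-1\}^p$ and numbers $d_1,\dots,d_k\in\{1,\dots,Q-1\}$ with the following properties.
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, then some $y\in\{0,1\}^p$ with $|y|=q$ satisfies $a_j\cdot y=d_j$ for all $j$.
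\item[(b)] If some $y\in\{0,1\}^p$ with $|y|=q$ satisfies $\sum_{i\le j}(a_i\cdot y-d_i)\le0$ for all $j$, then $\varphi$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a $0/1$ unknown for each literal and two slack unknowns for each clause. For each variable, require its two literals to sum to $1$. For each clause, require its literals and its slack unknowns to sum to $3$. These $\ell$ equations in $2\ell$ unknowns are solvable exactly when $\varphi$ is satisfiable. Add $2\ell$ unknowns that occur in no equation, so that every solution extends to one with $|y|=q$.

Divide the equations into $k/2$ groups of at most $\tau$. In group $i$, multiply the equations by $1,8,8^2,\dots$ and add them to obtain $c_i\cdot y=r_i$. On $0/1$ vectors, both sides of each original equation lie between $0$ and $5$. So the new equation is equivalent to the whole group. Its coefficients and right-hand side lie in $[0,M)$, where $M=8^\tau$.

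Define affine functions by $\lambda_0=0$, $\lambda_{2i-1}(y)=c_i\cdot y-r_i$ and $\lambda_{2i}=-\lambda_{2i-1}$. Define $a_j$ and $d_j$ by the identity
\[
a_j\cdot y-d_j=\lambda_j(y)-\lambda_{j-1}(y)+2M(|y|-q).
\]
The entries of $a_j$ lie strictly between $0$ and $4M\le Q$, and $2M(q-1)<d_j<2M(q+1)=Q$. When $|y|=q$, the $j$th prefix sum equals $\lambda_j(y)$. A solution of the equations makes every $\lambda_j$ zero, which gives (a). If every $\lambda_j(y)$ is at most zero, then $c_i\cdot y=r_i$ for all $i$, which gives (b).
\end{proof}

\begin{procedure}[CNF into grid network]\label{proc:grid}
With the notation of Lemma~\ref{lem:prefix}, put $B=(q+1)(k+1)Q$. The network $N_{\varphi,\tau}$ is built as follows.
\begin{enumerate}
\item Create vertices $v_{j,i}$ for rows $0\le j\le k+1$ and columns $1\le i\le p+1$, omitting $v_{0,p+1}$. Join each vertex to its right and lower neighbors. Add the edges $(s,v_{0,1})$ and $(v_{k+1,p+1},t)$.
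\item The edge $(s,v_{0,1})$ has capacity $1$ and gain $qQ-1$.
\item For $1\le j\le k+1$ and $1\le i\le p$, the vertical edge $e_{j,i}=(v_{j-1,i},v_{j,i})$ has capacity $jQ$. Its gain is $Q+a_{j,i}$ if $j\le k$, and $B$ if $j=k+1$.
\item For $1\le j\le k$, the horizontal edges of row $j$ have capacity $d_j$ and gain $0$.
\item All other edges have capacity $(q+1)B$ and gain $0$.
\end{enumerate}
This is a grid network with $k+2$ rows. For an absolute constant $c_0$, it has at most $c_0\ell^2/\tau$ vertices, and its data are at most $(q+1)B\le c_0\ell^4 8^\tau$.
\end{procedure}

\begin{lemma}\label{lem:grid}
The formula $\varphi$ is satisfiable if and only if $N_{\varphi,\tau}$ has a nonzero feasible flow. In that case some feasible flow has in-flow and out-flow at least $1$.
\end{lemma}

\begin{proof}
($\Rightarrow$) Take $y$ from Lemma~\ref{lem:prefix}(a). Send one unit from $s$. Distribute the $qQ$ units that reach row $0$ equally among the $q$ columns with $y_i=1$. In such a column, let $e_{j,i}$ carry $jQ$ units. For $j\le k$ this edge delivers $(j+1)Q+a_{j,i}$ units. Of these, $(j+1)Q$ continue downwards and $a_{j,i}$ move right to column $p+1$. Each horizontal edge of row $j$ then carries at most $a_j\cdot y=d_j$. Column $p+1$ and row $k+1$ take everything to $t$. The total is
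\[
q\bigl((k+1)Q+B\bigr)+\sum_{j=1}^k d_j\le(q+1)B,
\]
so the flow is feasible.

($\Leftarrow$) Let $f$ be feasible and nonzero. For $1\le j\le k+1$, put
\[
Y_j=\{i\le p: f(e_{j,i})>0\},\qquad \Phi_j=\sum_{i\le p}f(e_{j,i}).
\]
The source edge is used, and everything it delivers enters the edges $e_{1,i}$. Hence $\Phi_1>qQ-1$, and the capacities give $|Y_1|\ge q$. If $j\le k$ and $i\in Y_j$, then $v_{j,i}$ receives more than $Q>d_j$ units, so it must use its downward edge. Thus $Y_j\subseteq Y_{j+1}$. Each used edge $e_{k+1,i}$ delivers more than $B$ units, all of which enter the last edge, whose capacity is $(q+1)B$. Thus $|Y_{k+1}|\le q$.

So all the sets $Y_j$ coincide and have size $q$. Let $y$ be their incidence vector. At most $d_j$ units pass from row $j$ into column $p+1$. Conservation at $v_{j,1},\dots,v_{j,p}$ therefore gives
\[
\Phi_{j+1}\ge\Phi_j+qQ+a_j\cdot y-d_j\qquad(1\le j\le k).
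\]
Adding these inequalities and using the capacities of the $q$ used edges into row $j+1$, we get
\[
(j+1)qQ\ \ge\ \Phi_{j+1}\ >\ (j+1)qQ-1+\sum_{i\le j}(a_i\cdot y-d_i).
\]
The sum is an integer less than $1$, so it is at most $0$. By Lemma~\ref{lem:prefix}(b), $\varphi$ is satisfiable.
\end{proof}

The two extreme choices of $\tau$ give the next theorem.

\begin{theorem}\label{thm:outer}
For both objectives, deciding whether $\OPT>0$ is strongly NP-complete for grid networks. With data in binary, it is NP-complete for grid networks with four rows, which are $2$-outerplanar.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:grid}. For $\tau=1$ the data are polynomially bounded. For $\tau=\ell$ we have $k=2$, and the data have $O(\ell)$ bits. Membership in NP follows from Lemma~\ref{lem:discrete}.
\end{proof}

The intermediate choices give the lower bound on the running time.

\begin{theorem}\label{thm:eth}
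Under ETH there is a constant $\varepsilon>0$ with the following property. Let $\beta:\mathbb N\to\mathbb N$ be computable in time polynomial in $n$, with $3\log n\le\beta(n)\le n$ and $\beta(n+1)\le2\beta(n)$ for all large $n$. Then, for either objective, no algorithm decides whether $\OPT>0$ in time $O(2^{\varepsilon\sqrt{n\beta(n)}})$ on $n$-vertex grid networks with data at most $2^{\beta(n)}$. In particular, no algorithm with this running time approximates $\OPT$ within any factor.
\end{theorem}

\begin{proof}
Put $c=\max\{c_0^2,36c_0\}$. Given a formula $\varphi$ of sufficiently large size $\ell$, let $n$ be the least integer with $n\beta(n)\ge c\ell^2$, and write $\beta=\beta(n)$. Then $n$ tends to infinity with $\ell$, and minimality gives
\[
c\ell^2\le n\beta\le4(n-1)\beta(n-1)<4c\ell^2 .
\]
Since $\beta\le n$, we also have $n\ge\sqrt c\,\ell$. Build $N_{\varphi,\tau}$ with $\tau=\min\{\ell,\lfloor\beta/18\rfloor\}$. It has at most $c_0\max\{\ell,36\ell^2/\beta\}\le n$ vertices. Subdivide its last edge until it has exactly $n$ vertices. For large $\ell$, its data are at most
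\[
c_0\ell^4 8^\tau\le c_0n^2\beta^2\,2^{\beta/6}\le c_0\beta^2\,2^{5\beta/6}\le2^\beta .
\]
By Lemma~\ref{lem:grid}, an algorithm as in the statement would decide $\varphi$ in time $O(2^{2\varepsilon\sqrt c\,\ell})$. For $\varepsilon=\eta/(2\sqrt c)$, this contradicts Lemma~\ref{lem:eth}.
\end{proof}

\section{Maximum flow problem in minor-free networks}\label{sec:alg}

Fix an integer $h$. In this section graphs have no $K_h$ minor, and hidden constants may depend on $h$. Planar graphs are covered by $h=5$.

Suppose that a flow value takes $b$ bits. An ordinary separator has $O(\sqrt n)$ vertices, so guessing the flow across it costs $O(b\sqrt n)$ bits. We use instead a separator made of $O(\sqrt{n/b})$ connected pieces, each with $O(b)$ vertices. The pieces follow the edges on which an optimal flow lies strictly between its bounds. Conservation then determines all but a constant number of the unknown values in each piece, so the whole guess takes $O(\sqrt{nb})$ bits. It is convenient to work with a slightly more general integer problem.

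\begin{definition}[Two-mode flow problem]
An instance is a directed graph with a set of terminals, an integer \emph{balance} $\delta(v)$ for each non-terminal vertex $v$, and one or two \emph{modes} for each edge. A mode consists of
\begin{itemize}
\item a nonempty interval with integer endpoints;
\item an \emph{arrival function}, which is either $x\mapsto x+\gamma$ for an integer $\gamma$, or $x\mapsto0$;
\item an affine \emph{profit function} with integer coefficients.
\end{itemize}
A \emph{solution} gives each edge $e$ a mode and an integer $x(e)$ in the interval of that mode. The edge \emph{contributes} $-x(e)$ to its tail, and the value of its arrival function to its head. The contributions to each non-terminal vertex $v$ must sum to $\delta(v)$. The goal is to maximize the total profit.
\end{definition}

Let $W\ge1$ bound the absolute values of all integers in the input, and put $b=\lceil\log(2nW)\rceil$. The name of a vertex or an edge, a value $x(e)$, and any sum of contributions to one vertex can each be written with $O(b)$ bits.

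\begin{definition}[Basic solution]
An edge is \emph{free} in a solution if its value is not an endpoint of the interval of its mode. Once the modes are fixed, the balance equations are linear. Let $A$ be their matrix, restricted to the columns of the free edges. The solution is \emph{basic} if the columns of $A$ are linearly independent.
\end{definition}

The column of an edge has $-1$ in the row of its tail and, if its arrival function is not zero, $+1$ in the row of its head. Terminals have no rows. Thus the equations are totally unimodular. By fixing the modes of an optimal solution and taking an optimal vertex of the resulting polytope, we see that \emph{every solvable instance has a basic optimal solution}. This is the familiar spanning-tree property of network flows~\cite{AMO}.

Our separators come from the following consequence of a theorem of Demaine and Hajiaghayi. It is a standard example of bidimensionality.

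\begin{lemma}\label{lem:cover}
A $K_h$-minor-free graph with a vertex cover of size at most $c$, where $c\ge1$, has a tree decomposition whose bags have size $O(\sqrt c)$.
\end{lemma}

\begin{proof}
By~\cite{DH}, a $K_h$-minor-free graph of treewidth $w$ has an $r\times r$ grid minor with $r=\Omega(w)$. That grid has a matching of size $\lfloor r^2/2\rfloor$, and taking a minor does not increase the vertex cover number.
\end{proof}

For $X\subseteq V$, let $\deg(X)$ be the sum of the degrees of its vertices. Given a basic solution, let $A_X$ be the submatrix of $A$ formed by the rows in $X$ and the columns that are nonzero in at least one of these rows. Let $\nu(X)$ be the dimension of the kernel of $A_X$. It counts the values that must be supplied before the equations at $X$ determine the rest.

\begin{lemma}\label{lem:separator}
Consider a basic solution of an instance with $m>b$ edges. There are a vertex set $R_0$ and connected vertex sets $P_1,\dots,P_r$, all pairwise disjoint, such that the following hold for $Z=P_1\cup\dots\cup P_r$.
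\begin{enumerate}
\item[(a)] $|R_0|+r=O(\sqrt{m/b})$.
\item[(b)] $\deg(P_i)\le3b$ for every $i$, and $\nu(Z)\le3r$.
\item[(c)] Each component left after deleting $R_0\cup Z$ is incident with at most $m/2$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the graph on $V$ formed by the free edges whose columns have two nonzero entries. The columns of a cycle are dependent, so $F$ is a forest. Root each of its trees. Degrees below are taken in the whole graph.

\emph{Cutting the forest.} As long as possible, choose a deepest vertex whose remaining subtree has total degree greater than $b$, mark it, and discard that subtree. At most $2m/b$ vertices are marked. Let $R$ be the closure of the marked set under taking lowest common ancestors within each tree. This closure at most doubles the size, so $|R|\le4m/b$. Every component $J$ of $F-R$ has $\deg(J)\le b$. It has at most one $F$-neighbor in $R$ above it. It also has at most one below it, because the lowest common ancestor of two such neighbors would lie in $J$.

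\emph{Bounding the kernels.} A column of $A_J$ is zero outside the rows of $J$ and of the $F$-neighbors of $J$ in $R$. So $A$ maps the kernel of $A_J$, extended by zeros, into the vectors supported on at most two rows of $R$. Since $A$ is injective, $\nu(J)\le2$. The matrices $A_J$ of different components have disjoint sets of columns. Hence $\nu$ is additive over unions of components. Moreover, $A$ maps the direct sum of all these kernels injectively into the vectors supported on $R$, so
\[
\sum_J\nu(J)\le|R| .
\]
Give a union $X$ of components the weight $\omega(X)=\deg(X)+b\,\nu(X)$. This weight is additive. Each component weighs at most $3b$, and the total weight is at most $2m+b|R|\le6m$.

\emph{Merging light parts.} Start with the partition of $V\setminus R$ into the components of $F-R$. While two parts of weight less than $b$ are joined by an edge of the graph, free or not, merge them. Every resulting part is connected and weighs at most $3b$. Contract each part to one vertex, and call the resulting minor $\hat G$. The vertices of $R$ and the parts of weight at least $b$ form a vertex cover of $\hat G$ of size at most $10m/b$. By Lemma~\ref{lem:cover}, $\hat G$ has a tree decomposition with bags of size $O(\sqrt{m/b})$.

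\emph{Choosing a bag.} Call a connected vertex set of the original graph \emph{large} if it is incident with more than $m/2$ edges. Any two large sets are incident with a common edge, so they intersect or are adjacent. The bags that meet the image of a large set in $\hat G$ therefore form a subtree of the decomposition, and any two of these subtrees intersect. By the Helly property of subtrees, one bag meets the images of all large sets.

Let $R_0$ consist of the vertices of $R$ in this bag, and let $P_1,\dots,P_r$ be the parts in it. Then (a) and (c) hold, and (b) follows from $\omega(P_i)\le3b$.
\end{proof}

\begin{definition}[Subproblem and split]
A \emph{subproblem} $(E',\delta')$ keeps all the vertices, keeps the edges of $E'\subseteq E$ with their modes, and has integer balances $\delta'$ of $O(b)$ bits. A \emph{split} of it is a pair of subproblems $(E_1,\delta_1)$ and $(E_2,\delta_2)$ such that $E_1,E_2$ partition $E'$, each has at most $\frac23|E'|$ edges, and $\delta_1+\delta_2=\delta'$. The split \emph{agrees} with a solution if the restrictions of that solution to $E_1$ and $E_2$ solve the two subproblems.
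\end{definition}

For any split, solutions of the two subproblems combine into a solution of $(E',\delta')$, and their profits add. If a split agrees with a basic solution, then both restrictions are basic, because a subset of independent columns is independent. The number $b$ stays fixed when we pass to subproblems.

\begin{lemma}\label{lem:split}
There are a constant $C$ and a polynomial-time decoder that takes a subproblem with $m\ge2$ edges and a bit string, and either rejects or outputs a split. For every basic solution of the subproblem, some string of length at most $C\sqrt{mb}$ is decoded to a split that agrees with that solution.
\end{lemma}

\begin{proof}
Fix a basic solution. If $m>b$, take $R_0,P_1,\dots,P_r$ and $Z$ from Lemma~\ref{lem:separator}. If $m\le b$, put $R_0=\emptyset$ and $Z=V$, so that $\nu(Z)=0$. We describe the string and its decoding together.
\begin{enumerate}
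\item If $m>b$, the string names the vertices of $R_0$. For each $P_i$, it names one vertex and guides a graph search from there. At each vertex reached, one bit for each incident edge says whether the other endpoint belongs to $P_i$. Since $P_i$ is connected and $\deg(P_i)\le3b$, this identifies $P_i$ with $O(b)$ bits. If $m\le b$, this step needs no bits.

\item The decoder divides the edges into classes. The edges incident with one component left after deleting $R_0\cup Z$ form a class, and every other edge is a class by itself. Each class has at most $m/2$ edges. The decoder sorts the classes by nonincreasing size, breaking ties by a fixed rule. It lets $E_1$ be the union of the shortest initial segment with at least $m/3$ edges, and $E_2$ the rest. Both sets have at most $2m/3$ edges.

\item For each edge incident with $Z$, three bits give its mode and say whether it is free, at its lower bound or at its upper bound. The decoder now knows $A_Z$ and the values of all non-free edges incident with $Z$.

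\item The string names $\nu(Z)$ columns of $A_Z$ whose removal leaves independent columns, and gives the values of these edges. The balance equations at $Z$ then determine the values for all other columns of $A_Z$, and the decoder solves for them. It now knows the contribution of every edge to every non-terminal vertex $v\in Z$. Indeed, an edge at $v$ is either non-free, or a column of $A_Z$, or enters $v$ with arrival function zero.

\item For a non-terminal $v\in Z$, the decoder lets $\delta_1(v)$ be the sum of the contributions of $E_1$ to $v$. For a non-terminal $v\in R_0$, the string gives this sum explicitly. Any other non-terminal $v$ has all its edges in one class. The decoder puts $\delta_1(v)=\delta'(v)$ if they lie in $E_1$, and $\delta_1(v)=0$ otherwise. Finally, it puts $\delta_2=\delta'-\delta_1$.
\end{enumerate}
On this string the output is a split that agrees with the solution. On an arbitrary string, the decoder rejects if a step fails, if a balance is too large to be a sum of contributions, or if the output is not a split.

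If $m\le b$, the string has $3m\le3\sqrt{mb}$ bits. If $m>b$, then by Lemma~\ref{lem:separator}, including the counts needed to parse it, it has $O\bigl(b\,(1+|R_0|+r+\nu(Z))\bigr)=O(\sqrt{mb})$ bits.
\end{proof}

\begin{procedure}[Solving a subproblem]\label{proc:solve}
Suppose that the subproblem has $m$ edges.
\begin{enumerate}
\item If $m\le1$, solve it directly. For each mode, the balance equations are inconsistent, or fix the value of the edge, or leave its whole interval available. In the last case an endpoint is optimal.
\item Otherwise, run the decoder on every string of length at most $C\sqrt{mb}$. For each split it outputs, solve both subproblems recursively, and combine the solutions if both calls succeed. Return the best combination, or report failure if there is none.
\end{enumerate}
\end{procedure}

\begin{lemma}\label{lem:modes}
On $K_h$-minor-free graphs, Procedure~\ref{proc:solve} solves the two-mode flow problem in time $2^{O(\sqrt{n\log(nW)})}$ and polynomial space.
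\end{lemma}

\begin{proof}
Anything the procedure returns is a solution. We claim that, for every basic solution of a subproblem, it returns a solution of at least the same profit. This is clear for $m\le1$. Otherwise, Lemma~\ref{lem:split} shows that one of the splits tried agrees with the basic solution. Both restrictions are basic, so the claim follows by induction. Since a solvable instance has a basic optimal solution, the procedure is correct.

The largest number $L(m)$ of calls made for a subproblem with at most $m$ edges satisfies
\[
L(m)\le1+2^{C\sqrt{mb}+2}\,L(\lfloor2m/3\rfloor).
\]
The recursion has depth $O(\log m)$, and $\sum_{i\ge0}\sqrt{(2/3)^i mb}=O(\sqrt{mb})$. Hence $L(m)=2^{O(\sqrt{mb})}$. Each call spends polynomial time per string. A $K_h$-minor-free graph has $m=O(n)$ edges~\cite{Mader}, and factors polynomial in $n$ and $b$ are absorbed by $2^{O(\sqrt{nb})}$. The strings are tried one at a time, so the space is polynomial.
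\end{proof}

\begin{theorem}\label{thm:alg}
Fix $h$. For $K_h$-minor-free additive flow networks with $n$ vertices and integer data of absolute value at most $U$, the optimal in-flow and the optimal out-flow can be computed exactly in time $2^{O(\sqrt{n\log(nU)})}$ and polynomial space. The algorithm is deterministic. It returns an optimal flow whenever one exists. Otherwise, a feasible flow within any given rational $\varepsilon>0$ of the supremum is obtained in polynomial additional time.
\end{theorem}

\begin{proof}
Take $D$ from Lemma~\ref{lem:discrete}, and write $x=Df$. Give each edge $e$ a silent mode with interval $[0,\,D\min\{u(e),g^-(e)\}]$ and arrival function zero. If $g^-(e)<u(e)$, give it also a passing mode with interval $[Dg^-(e)+1,\,Du(e)]$ and arrival function $x\mapsto x+Dg(e)$. Let all balances be $0$. For out-flow, an edge leaving a source has profit $x$. For in-flow, the profit of an edge entering a sink is its arrival function. All other profits are $0$.

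The solutions of this instance correspond exactly to the feasible flows whose values are multiples of $1/D$, and the profit is $D$ times the objective. Here $W\le DU=(nU)^{O(1)}$. Lemma~\ref{lem:modes} computes the flow $\hat f$, and Lemma~\ref{lem:discrete} completes the proof.
\end{proof}

Together with the lower bounds, this settles every proper minor-closed class in the setting of strong NP-hardness.

\begin{corollary}\label{cor:classes}
Let $\mathcal C$ be a minor-closed class that omits some graph, and fix $c\ge4$. Consider either objective on networks whose graph is in $\mathcal C$ and whose data are integers of absolute value at most $n^c$.
\begin{enumerate}
\item[(a)] If $\mathcal C$ omits some planar graph, then $\OPT$ can be computed in polynomial time.
\item[(b)] Otherwise, $\OPT$ can be computed in time $2^{O(\sqrt{n\log n})}$. Approximating it within any factor is NP-hard, and under ETH it cannot be done in time $2^{o(\sqrt{n\log n})}$.
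\end{enumerate}
\end{corollary}

\begin{proof}
Part (b) follows from Theorems~\ref{thm:unit} and~\ref{thm:alg}, and from Theorem~\ref{thm:eth} with $\beta(n)=\lceil3\log n\rceil$.

In (a), the graphs of $\mathcal C$ have treewidth at most a constant $w$~\cite{RS}. Apply the usual dynamic program over a nice tree decomposition~\cite{Cygan} to the two-mode instance in the proof of Theorem~\ref{thm:alg}. A state records, for each non-terminal vertex in the bag, the total contribution of the edges introduced so far. The table stores the best profit for each state. Introducing an edge tries all its modes and values, forgetting a non-terminal vertex checks that its total is $0$, and a join adds states. Each table has $(nU)^{O(w+1)}$ entries, so $\hat f$, and hence $\OPT$, is found in time $(nU)^{O(w+1)}$.
\end{proof}

\section{Conclusion and future work}\label{sec:end}

Both questions of Mirzaei and Kfoury about maximum flow have negative answers unless $\mathrm P=\mathrm{NP}$. Planar networks admit no polynomial-time approximation, even with unit data. Bounded outerplanarity does not give a running time polynomial in the input length, although the proof of Corollary~\ref{cor:classes}(a) gives a pseudo-polynomial one. For integer data with $n^3\le U\le2^n$, excluding a fixed minor gives an exponent of order $\sqrt{n\log U}$, and under ETH planarity gives nothing better.

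Lemma~\ref{lem:modes} is not limited to additive gains. For example, minimum-cost flow with fixed charges and integer data is a two-mode flow problem, with one mode for a closed edge and one for an open edge. It is therefore solved within the same time bound on minor-free graphs.

Some cases remain open. For data bounded by a constant, our algorithm takes time $2^{O(\sqrt{n\log n})}$, and we do not know whether $2^{O(\sqrt n)}$ is possible. When the numbers have very different lengths, one may ask for time $2^{O(\sqrt L)}$ in the total input length $L$. Finally, we do not know how well planar networks without losses can be approximated if capacities may be exceeded by a large constant factor.

\end{document}
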